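# Optimal padded decompositions of VC classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A padded decomposition is a random partition of a metric space into clusters of small diameter in which every small ball is likely to stay in one piece. We determine how well this can be done for concept classes, where the distance between two concepts is the measure of their symmetric difference. Earlier bounds grow with the size of the domain or with the resolution. We show that every class of VC dimension $d\ge2$ has padding parameter $O(d\log d)$, under every measure and at every scale, and that this is optimal. When only pairs have to stay together, the optimal parameter is $\Theta(d)$. The proofs treat a ball as the set of attacks open to a poisoning adversary who sees the learner's coins, and they build on the subsampling defense of Gao, Karbasi and Mahmoody.

We also exhibit a class of VC dimension two with infinite Nagata dimension, so the usual route through sparse covers cannot give these bounds. Consequences include Lipschitz extension and Markov type 2 for all VC classes, and the optimal error of learners whose entire output is immune to label flipping.

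## 1 Introduction

Cutting a metric space at random into pieces of small diameter is a basic step in approximation algorithms, metric embeddings and Lipschitz extension. The cost of this step is measured by the *padding parameter* of the space, which is $O(\log n)$ for any space with $n$ points [Bar96]. A long line of work asks which structural assumptions remove the dependence on $n$, and what replaces it. The optimal parameter is $\Theta(k)$ for doubling dimension $k$ [GKL03] and $\Theta(\log r)$ for graphs with no $K_r$ minor [KPR93, CF25].

Learning theory has its own notion of dimension and its own metric spaces, namely concept classes under the measure of disagreement. Globally, a class of VC dimension $d$ looks $d$-dimensional: under a probability measure it is covered by $O(1/\varepsilon)^d$ balls of radius $\varepsilon$ [Hau95]. Locally it does not. The class of singletons has VC dimension one and contains arbitrarily many equidistant points, so VC dimension does not bound doubling dimension (see [BLL09]).

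**Problem setup.** Let $\mathcal H$ be a class of subsets of a measure space $(\mathcal X,\mu)$, with distance $\rho(h,g)=\mu(h\triangle g)$. Given $\Delta>0$, we want a random partition of $\mathcal H$ into clusters of diameter at most $\Delta$. The padding parameter $\mathrm{PAD}(\mathcal H)$ is the best $\beta$ such that, for every $\Delta$, each ball of radius $r$ is cut with probability at most $\beta r/\Delta$. The separation parameter $\mathrm{SEP}(\mathcal H)$ asks the same only for pairs at distance $r$.

**Main questions.** Are these parameters bounded in terms of the VC dimension $d$ alone? If so, what are the optimal bounds?

Known tools give $O(d\log|\mathcal X|)$ on a finite domain, by Sauer's lemma and [Bar96]. For a probability measure they give $O(d\log(2/\Delta))$ at a single scale $\Delta\le1$, by applying [CKR05] to the cover of [Hau95]. We have not seen the questions above stated in print. To our knowledge, no uniform bound on either parameter was known even for $d=2$.

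**Our contribution.** We answer both questions up to constant factors. The starting point is the work of Gao, Karbasi and Mahmoody [GKM21] on instance-targeted poisoning. A random partition can be viewed as a randomized learner that maps a concept to its cluster. To cut a pair, an adversary must choose its perturbation before the coins are tossed. This is the *weak* adversary of [GKM21]. To cut a ball, it may choose the perturbation afterwards, as their default adversary does.

*Separation.* Against a weak adversary, [GKM21] train on a small random subsample, which the attack is unlikely to touch. We label each cluster by such a subsample. This gives $\mathrm{SEP}(\mathcal H)=O(d)$, which is tight for every class under a suitable measure (Theorem 3.4).

*Padding.* An adversary who sees the subsample can aim at it. For this adversary, [GKM21] use many voters and bound how many of them any attack can turn. We treat the entries of the subsample as the voters, and we favor subsamples on which the best targeted attack gains little. By itself this still costs a factor of $\log|\mathcal X|$, because a few entries could be arbitrary points of the domain. The main new step is to discard *fragile* subsamples, those in which some group of entries accounts for too much of the attacker's gain. The remaining subsamples can be counted without reference to the domain. This gives $\mathrm{PAD}(\mathcal H)=O(d\log 2d)$ (Theorem 3.5). We show that the logarithm is necessary (Theorem 3.8), in contrast to the doubling case.

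*Deterministic partitions.* We construct a class of VC dimension at most two that has infinite Nagata dimension (Theorem 3.9).

*Consequences.* We derive bounds for Lipschitz extension and Markov type. We also show that making the whole output of a learner immune to $b$ label flips costs $\Theta(bd\log d)$ errors in the worst case (Section 3.5).

### 1.1 Related work

Padded decompositions are often obtained from deterministic covers. Naor and Silberman [NS11] derive them from finite Nagata dimension [LS05], and Conroy and Filtser [CF25] derive them from sparse covers. Aliaga and Medina [AM26] recently showed that the converse fails, by constructing spaces with bounded padding and arbitrarily large Nagata dimension. That separation is theirs. Theorem 3.9 adds that it already occurs among VC classes.

Some special VC classes are well understood. Those of dimension one give tree metrics. The linear lower bound on separation in $\ell_1^d$ is due to [CCGGP98]. Wright [Wri12] bounded the asymptotic dimension of finite-dimensional CAT(0) cube complexes.

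On the learning side, the voting defense of [GKM21] develops that of Levine and Feizi [LF21]. Hanneke et al. [HKMMM22] showed that protecting a *single prediction* against an $\eta$ fraction of corruptions costs error $\Theta(d\eta)$. A padded decomposition has to protect the whole output at once.

We borrow several other techniques. Weighting small samples exponentially by their discrepancy comes from private data release [MT07, BLR13]. Lemma 3.2 is standard correlated sampling [KT02]. The proof of Claim 3.6 builds an object one element at a time from short lists, in the spirit of the container method [KW82]. The Ramsey argument in Theorem 3.9 is the one used for shift graphs [EH68].

## 2 Definitions

**Basic definitions and notation.** Let $(\mathcal X,\mu)$ be a measure space, not necessarily of finite measure. A *class* $\mathcal H$ is a finite or countable family of measurable sets, called *concepts*, such that $\rho(h,g)=\mu(h\triangle g)$ is always finite. Concepts at distance zero are identified. A set $Y\subseteq\mathcal X$ is *shattered* if each of its subsets has the form $h\cap Y$ with $h\in\mathcal H$. The *VC dimension* is the largest size of a shattered set. We write $B(h,r)=\{g\in\mathcal H:\rho(h,g)\le r\}$.

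A partition of $\mathcal H$ is *$\Delta$-bounded* if all its clusters have diameter at most $\Delta$. It *cuts* a set $K$ if $K$ meets more than one cluster.

**Definition 2.1 (Padding and separation).** $\mathrm{PAD}(\mathcal H)$ is the infimum of all $\beta$ with the following property. For every $\Delta>0$ there is a random $\Delta$-bounded partition such that
$$\Pr[B(h,r)\text{ is cut}]\le\beta r/\Delta\qquad\text{for all }h\in\mathcal H,\ r>0.$$
$\mathrm{SEP}(\mathcal H)$ is defined in the same way, with the requirement $\Pr[\{h,g\}\text{ is cut}]\le\beta\rho(h,g)/\Delta$ for all $h,g\in\mathcal H$. ◊

Clearly $\mathrm{SEP}\le\mathrm{PAD}$. Up to constant factors, $\mathrm{PAD}\le\beta$ is the property called $\beta$-decomposability in [CF25].

**Notation for subsamples.** Fix $d\ge1$, and let $m=C_0d$, where $C_0\ge10$ is the integer in Fact A.1. We call a class *normalized* if $\mathcal X$ is finite, the VC dimension is at most $d$, and $\mu(h)\le1$ for every concept $h$.

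A *subsample* is a sequence $s\in(\mathcal X\cup\{\bot\})^m$, where $\bot$ is a blank. Its non-blank positions are its *entries*, and $|s|$ is their number. We write $t\preceq s$ if $t$ is obtained from $s$ by replacing some entries with blanks, and $t\prec s$ if also $t\ne s$. Let $N_g(s)$ be the number of entries of $s$ outside the concept $g$.

For $h$ in a normalized class, let $P_h$ be the distribution giving probability $\mu(x)$ to each $x\in h$ and probability $1-\mu(h)$ to $\bot$. For $s\sim P_h^m$, the mean of $N_g(s)$ is $m\,\mu(h\setminus g)$.

**Definition 2.2 (Targeted gain and score).** For a concept $h$ in a normalized class and a subsample $s$, let
$$A_h(s)=\max_{g\in\mathcal H}\big(N_g(s)-m\,\mu(h\setminus g)\big),\qquad M_h(s)=\max\Big\{0,\ \max_{g\in\mathcal H}\big(m\,\mu(h\setminus g)-N_g(s)\big)\Big\}.$$
We call $A_h(s)$ the *targeted gain*, and $E_h(s)=4A_h(s)+M_h(s)$ the *score*. ◊

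The targeted gain is the targeted poisoning loss of [GKM21] with the budget replaced by a price. The adversary sees $s$ and changes $h$ into $g$. It earns one unit for each entry outside $g$, and it pays $m$ for each unit of mass that it removes. Taking $g=h$ shows that $A_h(s)\ge N_h(s)\ge0$.

**Definition 2.3 (Fragility).** The *fragility* of $s$ is
$$F_h(s)=\max_{t\prec s}\frac{A_h(s)-A_h(t)}{|s|-|t|},$$
with $F_h(s)=0$ when $s$ has no entries. ◊

## 3 Our results

We first reduce both problems to the design of weights on subsamples. We then treat the two adversaries in turn, each with a matching lower bound. Finally, we discuss deterministic partitions and applications.

### 3.1 Subsamples as cluster labels

**Lemma 3.1 (Halving suffices).** *Suppose that every normalized class has a random $\frac12$-bounded partition that cuts each ball of radius $r$ with probability at most $\beta r$. Then $\mathrm{PAD}(\mathcal H)\le\beta$ for every class of VC dimension at most $d$. The same holds with pairs at distance $r$ in place of balls, and $\mathrm{SEP}$ in place of $\mathrm{PAD}$.*

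*Proof.* By Fact A.3 we may assume that $\mathcal H$ is finite. Merge points of $\mathcal X$ that lie in the same concepts. Discard the resulting cells that have measure zero or on which all concepts agree. The domain is now finite, with finite masses. Distances are unchanged, and the VC dimension has not increased.

Let $U\subseteq\mathcal H$ have diameter at most $D$, and pick $h_0\in U$. Replacing each $h\in U$ by $h\triangle h_0$, and $\mu$ by $\mu/D$, gives a normalized class. Hence $U$ has a random $(D/2)$-bounded partition that cuts each radius-$r$ ball of $U$ with probability at most $\beta r/D$.

Choose $J\ge0$ with $2^J\Delta\ge\operatorname{diam}\mathcal H$. Start from the single cluster $\mathcal H$, and apply this step to every current cluster for $D=2^J\Delta,\dots,4\Delta,2\Delta$, using fresh randomness each time. The result is $\Delta$-bounded. A ball that has not yet been cut is a ball of its current cluster. So it is eventually cut with probability at most $\sum_{j\ge1}\beta r/(2^j\Delta)=\beta r/\Delta$. The argument for pairs is identical. ∎

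**Lemma 3.2 (From weights to partitions).** *For each concept $h$ in a normalized class, let $\nu_h$ be a nonnegative function on subsamples that is not identically zero. There is a random partition with the following properties.*

1. *For every cluster, there is a subsample $s$ with $\nu_h(s)>0$ for all $h$ in the cluster.*
2. *Every nonempty $K\subseteq\mathcal H$ is cut with probability*
$$\frac{\sum_s\big(\max_{h\in K}\nu_h(s)-\min_{h\in K}\nu_h(s)\big)}{\sum_s\max_{h\in K}\nu_h(s)}.$$

*Proof.* Let $V=\max_{h,s}\nu_h(s)$. Independently draw uniform subsamples $s_1,s_2,\dots$ and uniform numbers $\theta_1,\theta_2,\ldots\in[0,V]$. Say that $h$ *accepts* draw $i$ if $\theta_i<\nu_h(s_i)$. Cluster the concepts by the first draw that they accept, which exists almost surely. This gives the first property. The set $K$ is uncut exactly when the first draw accepted by some member of $K$ is accepted by all of them. This gives the second. ∎

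**Claim 3.3 (Properties of the score).** *In a normalized class, the following hold for all concepts $h,h'$ and subsamples $s$.*

1. *As functions of $h$, the quantities $A_h(s)$ and $M_h(s)$ are $m$-Lipschitz, $E_h(s)$ is $5m$-Lipschitz, and $F_h(s)$ is $2m$-Lipschitz.*
2. *$m\,\rho(h,h')\le E_h(s)+E_{h'}(s)$.*
3. *With probability at least $\frac12$ over $s\sim P_h^m$, we have $E_h(s)\le m/16$.*

*Proof.* Part 1 follows from $|\mu(h\setminus g)-\mu(h'\setminus g)|\le\rho(h,h')$, since maxima preserve Lipschitz constants and the denominators in $F_h$ are at least one.

For Part 2, we have
$$m\,\mu(h\setminus h')\le M_h(s)+N_{h'}(s)\le M_h(s)+A_{h'}(s).$$
Add the same inequality with $h$ and $h'$ exchanged, and use $A_h,A_{h'}\ge0$.

For Part 3, apply Fact A.1 to the sets $\mathcal X\setminus g$, $g\in\mathcal H$, under $P_h$. With probability at least $\frac12$, both $A_h(s)$ and $M_h(s)$ are at most $m/80$. ∎

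Below we use the cutoff function $\psi(c)=\min\{1,\max\{0,3-4c\}\}$. It is $4$-Lipschitz, equals $1$ for $c\le\frac12$, and vanishes for $c\ge\frac34$.

### 3.2 Separation: adversaries who do not see the coins

For pairs, a plain random subsample is enough, because it rarely meets the place where the two concepts differ.

**Theorem 3.4 (Optimal separation).** *Every class of VC dimension at most $d$ has $\mathrm{SEP}(\mathcal H)\le20m=O(d)$. Conversely, every class of VC dimension $d$ has $\mathrm{SEP}(\mathcal H)\ge d/25$ under the counting measure on a shattered set of size $d$.*

*Proof of Theorem 3.4.* Consider a normalized class, and apply Lemma 3.2 to
$$\nu_h(s)=P_h^m(s)\,\psi\big(4E_h(s)/m\big).$$
By Claim 3.3(3), $\sum_s\nu_h(s)\ge\frac12$. If $\nu_h(s)>0$, then $E_h(s)<m/4$, so the partition is $\frac12$-bounded by Claim 3.3(2).

Let $\rho(h,h')=r$. Then $\|P_h-P_{h'}\|_1\le2r$, and so $\|P_h^m-P_{h'}^m\|_1\le2mr$. The cutoff factor changes by at most $80r$. Therefore
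$$\sum_s|\nu_h(s)-\nu_{h'}(s)|\le2mr+80r\le10mr.$$
The pair is thus cut with probability at most $20mr$, and Lemma 3.1 gives the upper bound.

The converse is the standard argument for the cube. The metric space is $\{0,1\}^d$. By Fact A.2, a cluster of diameter at most $d/4$ has at most $2^{0.82d}$ points, and so it induces average degree at most $0.82d$. Every $(d/4)$-bounded partition therefore cuts at least a $0.18$ fraction of the edges. Hence $\mathrm{SEP}\ge0.18\,d/4\ge d/25$. ∎

### 3.3 Padding: adversaries who see the coins

The weights above do not protect balls. For a typical $s$, each entry may be missing from some concept very close to $h$, and that concept gives $s$ weight zero. We must therefore allow some entries outside $h$, while keeping their possible locations under control.

**Theorem 3.5 (Padded decompositions of VC classes).** *Every class of VC dimension at most $d$ satisfies*
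$$\mathrm{PAD}(\mathcal H)\le1408\,m\ln(2m)=O(d\log2d).$$

*Proof of Theorem 3.5.* By Lemma 3.1, it is enough to halve a normalized class. Let $L=16\ln(2m)$. Let $w(s)$ be the product of $\mu(x)$ over the entries $x$ of $s$, counted with multiplicity. Note that $w(s)\ge P_h^m(s)$ for every $h$. Define
$$u_h(s)=w(s)\,e^{-LE_h(s)},\qquad c_h(s)=\max\Big\{F_h(s),\frac{4E_h(s)}{m}\Big\},\qquad\nu_h(s)=u_h(s)\,\psi(c_h(s)).$$
For a family $\mathcal G$ of subsamples, $w(\mathcal G)$ and $u_h(\mathcal G)$ denote sums over $\mathcal G$.

The factor $u_h$ varies slowly with $h$. The main task is to show that the region where the cutoff acts does not carry too much weight. Fix $h$ for the rest of the proof. We will prove that
$$0<u_h(\{c_h<1\})\le4\,u_h(\{c_h<\tfrac12\}).\tag{1}$$

**Counting subsamples.** Call a family $\mathcal G$ *thin* if, for every subsample $t$ and every $j\ge0$,
$$w\big(\{s\in\mathcal G:\ t\preceq s,\ |s|=|t|+j\}\big)\le m^j\,w(t).$$
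Let $\mathcal G_1=\{s:F_h(s)<1\}$, and let $\mathcal G_2$ consist of the subsamples whose entries all lie in $h$.

**Claim 3.6.** *Both $\mathcal G_1$ and $\mathcal G_2$ are thin.*

*Proof.* For $\mathcal G_2$, the weight in question is at most $\binom mj\mu(h)^jw(t)\le m^jw(t)$.

For $\mathcal G_1$, fix for each subsample $t$ a concept $g(t)$ that attains $A_h(t)$. Suppose that $s\in\mathcal G_1$ and $t\prec s$. Then some entry of $s$ that is blank in $t$ lies in $g(t)$. Otherwise the attack $g(t)$ would give $A_h(s)\ge A_h(t)+|s|-|t|$, contradicting $F_h(s)<1$.

Applying this observation repeatedly, with the same $s$, gives a chain
$$t=t_0\prec t_1\prec\dots\prec t_j=s$$
in which $t_{i+1}$ fills one blank of $t_i$ with a point of $g(t_i)$. Given $t_i$, the total weight of its possible successors is at most $m\,\mu(g(t_i))\,w(t_i)\le m\,w(t_i)$. Summing over all chains of length $j$ that start at $t$ proves the claim. ∎

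**Trimming.** Let $\mathcal S_0=\{s:F_h(s)<\frac12\}$ and $Z=u_h(\mathcal S_0)$.

**Claim 3.7.** *Every thin family $\mathcal G$ satisfies $u_h(\mathcal G)\le2Z$.*

*Proof.* Given any $s$, consider the subsamples $t\preceq s$ that minimize $A_h(t)-|t|/2$. Let $T(s)$ be one of them with the fewest entries. Every $t'\prec T(s)$ has a strictly larger value, which says exactly that $T(s)\in\mathcal S_0$.

Put $j=|s|-|T(s)|$. By minimality, $A_h(s)\ge A_h(T(s))+j/2$. Adding $j$ entries raises each $N_g$ by at most $j$, so $M_h(s)\ge M_h(T(s))-j$. Together these give
$$E_h(s)\ge E_h(T(s))+j.$$
Now group the members of $\mathcal G$ by $T(s)$ and $j$. Since $\mathcal G$ is thin and $me^{-L}\le\frac12$,
$$u_h(\mathcal G)\le\sum_{t\in\mathcal S_0}u_h(t)\sum_{j\ge0}(me^{-L})^j\le2Z.\qquad∎$$

**Proof of (1).** The distribution $P_h^m$ is supported on $\mathcal G_2$, and $w\ge P_h^m$. So Claim 3.3(3) gives
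$$u_h(\mathcal G_2)\ge\tfrac12e^{-Lm/16}=\tfrac12(2m)^{-m}.$$
By Claims 3.6 and 3.7, it follows that $Z\ge\frac14(2m)^{-m}$.

Thinness of $\mathcal G_1$, applied to the all-blank subsample, gives $w(\mathcal S_0)\le w(\mathcal G_1)\le\sum_{j=0}^mm^j\le2m^m$. Hence the members of $\mathcal S_0$ with $E_h\ge m/8$ have total $u_h$-weight at most
$$2m^m(2m)^{-2m}=2^{1-m}(2m)^{-m}\le2^{3-m}Z\le Z/2.$$
The other members of $\mathcal S_0$ form the set $\{c_h<\frac12\}$, which therefore has weight at least $Z/2>0$. On the other hand, $\{c_h<1\}\subseteq\mathcal G_1$ has weight at most $2Z$. This proves (1).

**Robustness of the partition.** By (1), $\nu_h$ is not identically zero. As $h$ was arbitrary, we may apply Lemma 3.2. Positive weight implies a score below $m/4$, so the partition is $\frac12$-bounded by Claim 3.3(2).

We show that $B(h,r)$ is cut with probability at most $88Lmr$. We may assume that $r\le1/(8Lm)$, since otherwise this bound exceeds one. Let $h'\in B(h,r)$. By Claim 3.3(1) and $m\ge10$,
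$$|c_{h'}(s)-c_h(s)|\le2mr\le\tfrac14,\qquad L\,|E_{h'}(s)-E_h(s)|\le5Lmr\le1.$$
If $c_h(s)\ge1$, then $c_{h'}(s)\ge\frac34$, and so $\nu_{h'}(s)=0$. If $c_h(s)<1$, we use $|e^x-1|\le2|x|$ for $|x|\le1$ to get
$$|\nu_{h'}(s)-\nu_h(s)|\le|u_{h'}(s)-u_h(s)|+8mr\,u_h(s)\le(10L+8)\,mr\,u_h(s)\le11Lmr\,u_h(s).$$
Both conclusions hold for all $h'\in B(h,r)$ at once. Using (1),
$$\sum_s\Big(\max_{h'\in B(h,r)}\nu_{h'}(s)-\min_{h'\in B(h,r)}\nu_{h'}(s)\Big)\le22Lmr\;u_h(\{c_h<1\})\le88Lmr\sum_s\nu_h(s).$$
By Lemma 3.2, the ball is cut with probability at most $88Lmr=1408\,m\ln(2m)\,r$. ∎

The logarithm in this bound pays for the choice among $m$ positions in Claim 3.6. The next theorem shows that no other construction avoids it.

**Theorem 3.8 (Limits of padding).** *For every $d\ge2$, there is a finite class of VC dimension $d$, with counting measure, such that $\mathrm{PAD}(\mathcal H)\ge\frac18d\log_2d$. More precisely, every random $(d\log_{16}d)$-bounded partition of this class cuts some ball of radius $1$ with probability at least $\frac12$.*

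*Proof of Theorem 3.8.* Take the complete $16$-ary tree of depth $4d$, and identify each vertex with the set of edges on its path to the root. For any two edges, either no such path contains both, or every path containing the deeper one contains the other. So this class has VC dimension one. Let $\mathcal H$ consist of the unions $h=h_1\cup\dots\cup h_d$ of one vertex from each of $d$ disjoint copies of the tree. Its VC dimension is $d$.

Let $\pi$ choose the $h_i$ independently, each by picking a uniform depth in $\{0,\dots,4d\}$ and then a uniform vertex at that depth. With probability at least $\frac34$, no $h_i$ is a root.

Let $U\subseteq\mathcal H$ have diameter at most $\Delta=d\log_{16}d$. Let $U^\circ$ consist of those $h$ that have no root coordinate and satisfy $B(h,1)\subseteq U$. We claim that
$$\pi(U^\circ)\le\pi(U)/4.\tag{2}$$
Fix $z\in U$, and define
$$\phi_i(h)=16^{-|h_i\setminus z_i|},\qquad\Phi(h)=\sum_{i=1}^d\phi_i(h).$$
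For $h\in U$, convexity gives $\Phi(h)\ge d\cdot16^{-\Delta/d}=1$.

For each $i$, let every $h\in U^\circ$ send the amount $\pi(h)\phi_i(h)/(1+\Phi(h))$ to the concept obtained by replacing $h_i$ with its parent. That concept lies in $U$. The total amount sent is at least $\pi(U^\circ)/2$.

Now consider what $g\in U$ receives through coordinate $i$. Each sender $h$ is obtained by replacing $g_i$ with one of its children. Thus $\pi(h)=\pi(g)/16$, and $1+\Phi(h)\ge\Phi(g)$ because $\phi_i(g)\le1$. At most one child has $\phi_i(h)=\phi_i(g)$, and the others have $\phi_i(h)=\phi_i(g)/16$. So $\phi_i$ sums to at most $2\phi_i(g)$ over the children. Summing over $i$, we see that $g$ receives at most
$$\sum_{i=1}^d\frac{\pi(g)}{16}\cdot\frac{2\phi_i(g)}{\Phi(g)}=\frac{\pi(g)}8.$$
Comparing the amounts sent and received gives (2).

Sum (2) over the clusters of any $\Delta$-bounded partition, and add the concepts with a root coordinate. The concepts whose unit ball is uncut have $\pi$-measure at most $\frac14+\frac14$. By averaging, a random such partition cuts some unit ball with probability at least $\frac12$. Hence $\mathrm{PAD}(\mathcal H)\ge\Delta/2$. ∎

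### 3.4 Deterministic partitions

A metric space has *finite Nagata dimension* if there are constants $N$ and $C$ with the following property. For every $r>0$, it has a $Cr$-bounded partition in which each set of diameter at most $r$ meets at most $N$ clusters. Sparse covers with bounded parameters at all scales imply this property: assign each point to a member of the cover that contains its $r$-ball. We now show that Theorem 3.5 cannot be obtained this way.

**Theorem 3.9 (Limits of deterministic partitions).** *There is a countable class of VC dimension at most $2$, with counting measure, that has the following property. For every $N$ and $\Delta$, and every $\Delta$-bounded partition, some set of diameter at most $2N$ meets more than $N$ clusters. In particular, its Nagata dimension is infinite.*

*Proof of Theorem 3.9.* The domain consists of all finite increasing sequences of positive integers. For each $k\ge1$ and each increasing sequence $a=(a_1,\dots,a_{2k-1})$, the concept $h_a$ is the set of its $k$ *windows* $(a_i,\dots,a_{i+k-1})$.

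A shattered triple would consist of three windows $x,y,z$ of one concept, say in this order. The windows $x$ and $z$ overlap. So in any increasing sequence that has both as windows, their union is a block of consecutive terms, and $y$ is a window of this block. No concept contains $x$ and $z$ without $y$. Hence the VC dimension is at most $2$.

Suppose that a $\Delta$-bounded partition violates the conclusion for some $N$, and choose $k>\Delta/2$. An increasing sequence of length $2k-1+N$ contains $N+1$ blocks of $2k-1$ consecutive terms. Number them $0,\dots,N$. Their concepts have pairwise distances at most $2N$, so two of them, numbered $i<j$, share a cluster. Color the sequence by such a pair $(i,j)$.

By the infinite Ramsey theorem, there is an infinite sequence $b_1<b_2<\cdots$ whose subsequences of length $2k-1+N$ all have the same color $(i,j)$. Let $g_t$ be the concept of $(b_{t+1},\dots,b_{t+2k-1})$. Then $g_{t+i}$ and $g_{t+j}$ share a cluster for every $t\ge0$. Consequently, so do $g_i$ and $g_{i+k(j-i)}$. These two concepts are disjoint, so their distance is $2k>\Delta$, a contradiction. ∎

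### 3.5 Consequences

**Remark 3.10 (Examples).** Theorems 3.4 and 3.5 apply to every countable subset of the following spaces.

- *Function classes of pseudo-dimension at most $d$ in $L_1(\mu)$*, for $\sigma$-finite $\mu$. By definition, the sets $\{(x,t):t<f(x)\}$ have VC dimension at most $d$. Their distances under the product of $\mu$ with Lebesgue measure are the $L_1$ distances. This includes the $d$-sparse vectors in $\ell_1$, in any ambient dimension.
- *Cells of a finite hyperplane arrangement in $\mathbb R^d$*, with distance equal to the number of separating hyperplanes.
- *Vertices of a $d$-dimensional CAT(0) cube complex*, with the graph metric. Here the domain is the set of hyperplanes. A shattered set of hyperplanes is pairwise crossing, so it has size at most $d$ [Sag95]. Theorem 3.8 uses a product of trees, so $\Theta(d\log d)$ is also optimal within this family.

**Corollary 3.11 (Extension and Markov type).** *Let $\mathcal H$ be a finite class of VC dimension at most $d$. Every $1$-Lipschitz map from $\mathcal H$ to a Banach space extends to any metric space containing $\mathcal H$, with Lipschitz constant $O(d\log2d)$. Moreover, every class of VC dimension at most $d$ has Markov type $2$ with constant $O(d\log2d)$.*

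*Proof.* Let $\beta$ be twice the bound in Theorem 3.5, and apply Fact A.4 with $\varepsilon=1/(2\beta)$. Markov type depends only on finite subsets. ∎

Finally, we return to poisoning. Let $\mathcal X$ be a fixed finite set of instances, with counting measure. A learner $\mathsf{Lrn}_\omega$ with coins $\omega$ maps a labeling $y\subseteq\mathcal X$ to a hypothesis. Call the learner *$b$-immune with error $e$* if two conditions hold for every $h\in\mathcal H$:

- For all $\omega$, $|\mathsf{Lrn}_\omega(h)\triangle h|\le e$.
- With probability at least $\frac23$ over $\omega$, every labeling $y$ with $|y\triangle h|\le b$ satisfies $\mathsf{Lrn}_\omega(y)=\mathsf{Lrn}_\omega(h)$.

Thus an adversary who sees the coins and flips $b$ labels usually cannot change the output at all.

**Corollary 3.12 (The cost of protecting the whole model).** *Let $b\ge1$ and $d\ge2$ be integers. Every class of VC dimension $d$ on a finite domain has a proper $b$-immune learner with error $O(bd\log d)$. For some such class, every $b$-immune learner, proper or not, has error $\Omega(bd\log d)$.*

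*Proof.* Let $\beta$ be as in the previous proof, and draw a padded partition with $\Delta=6b\beta$. Given $y$, find a nearest concept and output a fixed member of its cluster. If $|y\triangle h|\le b$, then this nearest concept lies in $B(h,2b)$. That ball is cut with probability at most $\frac13$.

Conversely, take the class of Theorem 3.8 and repeat each instance $b$ times. Grouping the concepts by the value of $\mathsf{Lrn}_\omega$ gives a random $2e$-bounded partition. It cuts each ball of radius $b$ with probability at most $\frac13$. By Theorem 3.8, $2e>bd\log_{16}d$. ∎

**Remark 3.13 (Efficiency).** The construction ranges over all $(|\mathcal X|+1)^m$ subsamples. We have not optimized the constants, and we do not claim a running time polynomial in $d$.

## A Useful facts

**Fact A.1** ([VC71]). *There is an absolute integer $C_0\ge10$ with the following property. Consider any distribution on a finite set, and any family of subsets of VC dimension at most $d$, where $d\ge1$. With probability at least $\frac12$ over $C_0d$ independent draws, the empirical frequency of every set in the family is within $1/80$ of its probability.*

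**Fact A.2.** *A nonempty set $U\subseteq\{0,1\}^d$ induces a subgraph of the cube with average degree at most $\log_2|U|$ [Har76]. By the entropy bound on binomial sums, a Hamming ball of radius $d/4$ has at most $2^{0.82d}$ points.*

**Fact A.3.** *If every finite subset of a countable metric space has $\mathrm{PAD}\le\beta$, then so does the whole space. The same holds for $\mathrm{SEP}$.*

*Proof.* Fix $\Delta$ and $\beta'>\beta$. The $\Delta$-bounded partitions, viewed as equivalence relations, form a compact metrizable space in the product topology. Exhaust the metric space by finite subsets. Take a random partition with parameter $\beta'$ for each of them, extend it by singletons, and pass to a weak subsequential limit. The event that a given finite set is cut is both open and closed, so its probability passes to the limit. A ball is an increasing union of finite sets, and it is cut exactly when one of them is. ∎

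**Fact A.4.** *Suppose that a finite metric space has, for every $\Delta>0$, a random $\Delta$-bounded partition that cuts each ball of radius $\varepsilon\Delta$ with probability at most $\frac12$. Then the following hold.*

1. *Every $1$-Lipschitz map from the space to a Banach space extends to any larger metric space with Lipschitz constant $O(1/\varepsilon)$ ([LN05]; see also [NS11, Section 5]).*
2. *The space has Markov type $2$ with constant $O(1/\varepsilon)$ [DLP13, Theorems 1.3 and 3.2].*
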